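\documentclass[10pt]{amsart}
\usepackage[margin=3.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,norelsize]{algorithm2e}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\D}{\mathcal D}
\newcommand{\test}{\mathrm{TEST}}
\newcommand{\build}{\mathrm{BUILD}}

\title{A Greedy Learner for Semi-Deterministic Transducers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Beros and de la Higuera that semi-deterministic transducers are polynomially identifiable in the limit with translation queries. A single greedy procedure yields the learning algorithm, its characteristic sample and the canonical form. The sample is polynomial in the size of any semi-deterministic transducer for the target, even when the canonical one is exponentially larger.
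\end{abstract}

\maketitle

\section{Introduction}

A semi-deterministic transducer (SDT) reads its input deterministically, but on each transition it chooses an output from a finite set of pairwise incomparable strings. The model is due to Akram \cite{akram}. Beros and de la Higuera found a canonical form for SDTs and used it to show that they can be learned from polynomial time and data, provided the learner may ask whether one given string translates another \cite[Theorem 8.5]{BH}. Our aim is a simpler, self-contained proof of this theorem.

\subsection{Earlier work}

For subsequential transducers, the canonical form is obtained by producing output as early as possible \cite{choffrut}. The same principle drives \textsc{Ostia} \cite{ostia} and Vilar's query algorithm \cite{vilar}. It has been extended to outputs in other monoids, for instance by Gerdjikov and Mihov \cite{GM} and Aristote \cite{aristote}. These extensions bear on SDTs because prefix codes form a free monoid under concatenation \cite{perrin}; see also \cite{CFPR}. They do not give the learning theorem, however. Aristote's learner uses equivalence queries and receives the entire output for each input it asks about. For an SDT that output may be an exponentially large set, while a translation query returns one bit.

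The only proof of the theorem known to us is that of \cite{BH}. It develops maximal factorizations of sets of strings, constructs the canonical form from them, specifies a three-part characteristic sample, and then follows a tree-like transducer through a sequence of onwarding and merging operations.

\subsection{Towards a shorter proof}

We build the transducer one transition at a time and never revise a choice. Each transition emits as much as it can using at most $m$ output strings. We analyze this procedure only on complete data, where for large enough $m$ it stays ahead of any given SDT for the target. The characteristic sample is a record of the examples that decide the steps of that run. The canonical form is not needed for the proof; it appears afterwards as the case $m=\infty$.

The bound $m$ also improves the result. The proof in \cite{BH} measures the sample against the canonical SDT. Ours measures it against any SDT for the target, which can be exponentially smaller (Example \ref{ex}).

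Several ingredients are adapted from earlier work, although we prove everything that we use. Lemma \ref{divide} is a form of the freeness of prefix codes, and corresponds to the ordering of valid antichains in \cite[Theorem 4.9]{BH}. Lemma \ref{short} uses the loop-deletion argument familiar from test sets for regular languages; see \cite{KRJ}. Comparing two prefixes by exchanging their observed continuations and querying the results is taken from \cite{BH}. Turning the record of an ideal run into a sample is an idea of Goldman and Mathias \cite{teach}. What we add is the bounded greedy construction and its analysis.

\section{Notation}

The input alphabet $\Sigma$ and the output alphabet $\Omega$ are finite and ordered, and $\lambda$ is the empty string.

\begin{itemize}
\item Two strings are \emph{comparable} if one is a prefix of the other. A \emph{code} is a finite, non-empty set of pairwise incomparable strings over $\Omega$. The only code containing $\lambda$ is $\{\lambda\}$.
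\item For sets of strings, $P*S=\{XY: X\in P,\ Y\in S\}$ and $Z^{-1}S=\{Y: ZY\in S\}$. A product of codes is a code. If $P$ is a code, then $Z^{-1}P$ is a code or is empty.
\item $\min S$ is the set of members of $S$ that have no proper prefix in $S$.
\item Pairs of strings are ordered by their first components and then by their second components, length-lexicographically in both cases.
\item $|\cdot|$ denotes length or cardinality. $\|\cdot\|$ denotes size in bits, with all sets of strings listed explicitly.
\end{itemize}

\section{Bi-Languages and Transducers}

\begin{Definition}
In this paper, a \emph{bi-language} is a set $g\subseteq\Sigma^*\times\Omega^*$ such that each $g(v)=\{V:(v,V)\in g\}$ is finite. For a pair of strings $c=(u,U)$ and a code $P$, let
\[
g_c=\{(v,V):(uv,UV)\in g\},\qquad P*g=\{(v,XV): X\in P,\ (v,V)\in g\}.
\]
We call $g_c$ the \emph{residual} of $g$ at $c$, and write $Z^{-1}g$ for $g_{(\lambda,Z)}$.
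\end{Definition}

\begin{Definition}
An \emph{SDT}, $G$, has finitely many states, one of them initial. For each state $q$ and $a\in\Sigma$ it has at most one transition from $q$ with input $a$, and the output of this transition is a code. Each state also has a \emph{\#-output}, emitted at the end of the input, which is a code or is empty. The bi-languages $G_q$ are defined by recursion on the input:
\begin{equation}\label{rec}
G_q(\lambda)=\text{the \#-output of }q,\qquad G_q(av)=E*G_r(v),
\end{equation}
where the transition from $q$ with input $a$ has output $E$ and ends at $r$. If there is no such transition, then $G_q(av)=\emptyset$. The state reached on input $u$, if any, is denoted by $q_u$. We say that $G$ \emph{generates} $G_{q_\lambda}$, and call such a bi-language an \emph{SDBL}.
\end{Definition}

From now on $G$ is an arbitrary SDT and $f$ is the SDBL it generates. Let $s\le\|G\|$ be the largest of $|\Sigma|$, the number of states, the cardinalities of the output sets and the lengths of the output strings. By deleting loops, we see that a non-empty $G_q$ contains a pair whose input is shorter than $s$. Also,
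\begin{equation}\label{len}
|V|\le s(|v|+1)\quad\text{whenever }(v,V)\in G_q.
\end{equation}

\section{Dividing by codes}

If $E$ is a code, then no string has two prefixes in $E$. Hence, for every bi-language $g$,
\begin{equation}\label{quot}
Z^{-1}(E*g)=
\begin{cases}
Z'^{-1}g & \text{if } Z=XZ' \text{ with } X\in E,\\
(Z^{-1}E)*g & \text{if no proper prefix of $Z$ is in $E$.}
\end{cases}
\end{equation}
In particular, $X^{-1}(E*g)=g$ for $X\in E$, so codes can be cancelled on the left. These facts and the next lemma also apply to finite sets $S\subseteq\Omega^*$, viewed as bi-languages $\{\lambda\}\times S$.

\begin{Lemma}\label{divide}
Let $P,Q$ be codes and let $g,h$ be non-empty bi-languages.
\begin{enumerate}
\item[(a)] If $P*g=Q*g$, then $P=Q$.
\item[(b)] If $P*g=Q*h$, then there is a code $K$ such that either $Q=P*K$ and $g=K*h$, or $P=Q*K$ and $h=K*g$.
\end{enumerate}
\end{Lemma}

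\begin{proof}
Note that $Z^{-1}g=g$ forces $Z=\lambda$, as one sees from a longest string in some non-empty $g(v)$. Suppose that $P*g=Q*h$. Every member of either code is then comparable with a member of the other. If $X\in P$ and $XZ\in Q$, then $h=Z^{-1}g$ by \eqref{quot}. Likewise, if $Y\in Q$ and $YZ'\in P$, then $g=Z'^{-1}h$. When $g=h$, all such $Z$ and $Z'$ must be empty, which proves (a).

In general, if both situations occur, then $g=(ZZ')^{-1}g$ and so $Z=Z'=\lambda$. By symmetry, we may therefore assume that no member of $Q$ is a proper prefix of a member of $P$. For each $X\in P$ the set $X^{-1}Q$ is then a code, and $g=(X^{-1}Q)*h$ by \eqref{quot}. By (a), this code is the same for all $X\in P$; call it $K$. Every member of $Q$ has a prefix in $P$, so $Q=P*K$.
\end{proof}

The learner will test only one kind of equation. We show that when such an equation is false, it fails on a short input.

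\begin{Lemma}\label{short}
Let $b=(u,U)$ and $d=(u',U')$ with $|U|,|U'|\le t$, let $P$ be a code and let $N=s(2t+1)+1$. If $f_b\ne P*f_d$, then $f_b(z)\neq P*f_d(z)$ for some $z$ with $|z|<2N^2$.
\end{Lemma}

\begin{proof}
Let $\mathcal F$ consist of $\emptyset$ and all $Z^{-1}G_q$, where $q$ is a state and $Z$ is a suffix of $U$ or $U'$. Then $|\mathcal F|\le N$. By \eqref{rec} and \eqref{quot}, for each $g\in\mathcal F$ and $a\in\Sigma$ we can fix a member $g\cdot a$ of $\mathcal F$ such that $g_{(a,\lambda)}=E*(g\cdot a)$ for some code $E$. This makes $\mathcal F$ a deterministic automaton. Put $g=(U^{-1}f)\cdot u$ and $h=(U'^{-1}f)\cdot u'$. Multiplying the codes along paths, we obtain for every $x$ codes $A_x$ and $C_x$ such that
\[
f_b(xy)=A_x*(g\cdot x)(y),\qquad P*f_d(xy)=C_x*(h\cdot x)(y)\qquad\text{for all }y.
\]

Let $z$ be a shortest input on which $f_b$ and $P*f_d$ differ, and suppose that $z=xy$ with $|x|,|y|\ge N^2$. Follow $z$ from $(g,h)$ in the product automaton $\mathcal F\times\mathcal F$. Both $x$ and $y$ traverse a loop. Deleting one loop from each gives shorter strings $x'$ and $y'$ whose paths have the same endpoints as before. Let $B,B'$ be the values of $g\cdot x$ at $y,y'$, and let $H,H'$ be those of $h\cdot x$. We have $A_x*B\neq C_x*H$, whereas the shorter inputs $x'y'$, $xy'$ and $x'y$ give
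\[
A_{x'}*B'=C_{x'}*H',\qquad A_x*B'=C_x*H',\qquad A_{x'}*B=C_{x'}*H.
\]
Each of $B$ and $B'$ is empty exactly when $(g\cdot xy)(\lambda)$ is, and similarly for $H$ and $H'$. As $B$ and $H$ are not both empty, the first equation shows that neither $B'$ nor $H'$ is empty. By Lemma \ref{divide}(b) and symmetry, we may assume that $A_{x'}=C_{x'}*K$ and $H'=K*B'$ for a code $K$. Cancelling $B'$ in the second equation gives $A_x=C_x*K$. Cancelling $C_{x'}$ in the third gives $H=K*B$. Thus $A_x*B=C_x*H$, a contradiction.
\end{proof}

\section{The learning model}

We use the model of \cite{BH}, which is based on \cite{higuera}. A \emph{translation query} asks whether a given pair belongs to the target $f$.

\begin{Definition}\label{model}
An algorithm \emph{polynomially identifies the SDBLs in the limit with translation queries} if the following holds for every SDT $G$, with $f$ the bi-language it generates. There is a \emph{characteristic sample} $CS_G\subseteq f$, of size polynomial in $\|G\|$, such that on any finite $\D$ with $CS_G\subseteq\D\subseteq f$ the algorithm, using translation queries, returns an SDT generating $f$ in time polynomial in $\|\D\|$ and $\|G\|$.
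\end{Definition}

Our learner uses no other oracle. In particular, it does not need domain knowledge.

\section{Learning with translation queries}

\subsection{The algorithm}

Given $\D\subseteq f$, pairs $b$ and $d$, and a code $P$, let $\test(b,P,d)$ be the condition
\[
\D_b\subseteq P*f_d\quad\text{and}\quad P*\D_d\subseteq f_b .
\]
For finite $\D$, this can be decided with at most $(|P|+1)|\D|$ translation queries. The test succeeds whenever $f_b=P*f_d$. If $\D=f$, then it succeeds only in that case.

The states of the hypothesis are pairs $c=(u,U)$, and the state $c$ is meant to generate $f_c$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Building a transducer greedily (BUILD)}
\KwData{A set $\D\subseteq f$ and a bound $m\ge1$.}
\KwResult{A transducer, or failure.}
create the initial state $(\lambda,\lambda)$\;
\ForEach{state $c=(u,U)$, in order of creation}{
  give $c$ the \#-output $F=\D_c(\lambda)$, and \textbf{fail} if $|F|>m$\;
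  \ForEach{$a\in\Sigma$ such that $\D_b\neq\emptyset$, where $b=(ua,U)$}{
    let $(v,Y)$ be the least member of $\D_b$\;
    \ForEach{splitting $Y=WV$, longest $W$ first}{
      let $P=\min\{X: XV\in\D_b(v)\}$ and $e=(ua,UW)$\;
      \lIf{$|P|\le m$ and $\test(b,P,e)$}{\textbf{break}}
    }
    \eIf{some existing state $d$ satisfies $\test(b,P,d)$}{
      choose the earliest such $d$\;
    }{
      create the state $d=e$, and \textbf{fail} if there are now more than $m$ states\;
    }
    add a transition from $c$ to $d$ with input $a$ and output $P$\;
  }
}
\Return{the transducer constructed}
\end{algorithm}
\medskip

The loop over splittings always reaches its \textbf{break}, since $W=\lambda$ gives $P=\{\lambda\}$ and $e=b$. The \emph{learner} runs $\build(\D,m)$ for $m=1,2,\ldots$ and returns the first transducer produced.

\subsection{Running on complete data}

Although $f$ may be infinite, every step of $\build(f,m)$ is well defined. We call this the \emph{ideal run}, and for it we also allow $m=\infty$. The first lemma says that its transitions emit as much as the bound permits.

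\begin{Lemma}\label{greedy}
In the ideal run, whenever $P$ and $d$ have been chosen for $b$, we have $f_b=P*f_d$. If, moreover, $f_d=K*g$ for a bi-language $g$ and a code $K$ with $|P*K|\le m$, then $K=\{\lambda\}$.
\end{Lemma}

\begin{proof}
The equation holds because $\test(b,P,d)$ succeeded. Let $Y=WV$ be the splitting at which the loop stopped, and put $Q=P*K$. Since $f_b=Q*g$, there is also a splitting $Y=W'V'$ with $W'\in Q$ and $V'\in g(v)$. As $Y$ is a shortest member of $f_b(v)$, the string $V'$ is a shortest member of $g(v)$.

The set $\{X:XV'\in f_b(v)\}$ contains $Q$. Each $X$ in this set satisfies $XV'=X''V''$ for some $X''\in Q$ and $V''\in g(v)$, and $|V''|\ge|V'|$ makes $X''$ a prefix of $X$. So the code computed for the splitting $W'V'$ is exactly $Q$. Since $|Q|\le m$ and $f_{(ua,UW')}=W'^{-1}f_b=g$, that splitting satisfies the stopping condition. Hence $|W'|\le|W|$.

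Now write $W'=XZ$ with $X\in P$ and $Z\in K$. By the definition of $P$ we have $XV\in f_b(v)$, so $|X|\ge|W|$ because $Y=WV$ is shortest. Thus $Z=\lambda$ and $K=\{\lambda\}$.
\end{proof}

\begin{Lemma}\label{ideal}
Any transducer returned by an ideal run is an SDT generating $f$, and its states $c$ generate the pairwise distinct bi-languages $f_c$. The ideal run returns a transducer whenever $m\ge M=s(s^2+1)$.
\end{Lemma}

\begin{proof}
A state is created only when the test rejects all existing states, so the residuals $f_c$ are distinct. If the run finishes, then by Lemma \ref{greedy} they satisfy the recursion \eqref{rec} for the transducer returned. Hence each state $c$ generates $f_c$, and the initial state generates $f$. Each \#-output $U^{-1}f(u)$ is a code or is empty, so the transducer is an SDT.

Let $m\ge M$, and assume $f\ne\emptyset$, the other case being trivial. All the residuals $f_c$ are then non-empty. We claim that the run stays ahead of $G$: for every state $c=(u,U)$ created, $q_u$ exists in $G$ and
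\begin{equation}\label{ahead}
G_{q_u}=R*f_c\quad\text{for some code }R.
\end{equation}
For the initial state take $R=\{\lambda\}$. Suppose that \eqref{ahead} holds for $c$, and that $d$ is created from $c$ with input $a$ and output $P$. As $f_b\neq\emptyset$, there is a transition of $G$ from $q_u$ with input $a$. If its output is $E$, then
\[
E*G_{q_{ua}}=R*f_b=(R*P)*f_d.
\]
Apply Lemma \ref{divide}(b). In one case $G_{q_{ua}}=K*f_d$, as required. In the other, $E=R*P*K$ and $f_d=K*G_{q_{ua}}$. Then $|P*K|\le|E|\le m$, so $K=\{\lambda\}$ by Lemma \ref{greedy}, and again \eqref{ahead} holds for $d$.

By \eqref{ahead}, $|f_c(\lambda)|\le|G_{q_u}(\lambda)|\le s$, so no \#-output causes failure. To count the states, fix in each non-empty $G_q$ a pair $(v_q,Y_q)$ with $|v_q|<s$, and hence $|Y_q|\le s^2$. If $G_q=R*f_c$, then $Y_q$ has a prefix $Z\in R$, and $f_c=Z^{-1}G_q$. There are at most $s(s^2+1)$ choices of $q$ and $Z$. Therefore at most $M$ states are created, and the run finishes without failing.
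\end{proof}

\subsection{The characteristic sample}

\begin{Lemma}\label{sample}
For each finite $m$ there is a set $S_m\subseteq f$, of size polynomial in $\|G\|$ and $m$, such that $\build(\D,m)$ has the same result as $\build(f,m)$ whenever $S_m\subseteq\D\subseteq f$.
\end{Lemma}

\begin{proof}
To \emph{record} a member $(v,V)$ of a residual $f_{(u,U)}$ is to put $(uv,UV)$ into $S_m$. We follow the ideal run and record enough at each step to make the run on $\D$ take the same step. The data are consulted in three ways.
\begin{enumerate}
\item[(i)] \emph{Finding a least pair.} If $f_b$ is empty, then so is $\D_b$. Otherwise, record the least member of $f_b$. It is then the least member of $\D_b$.

\item[(ii)] \emph{Computing $F$ or $P$.} Each $X\in F$ arises from the pair $(\lambda,X)\in f_c$, and each $X\in P$ from the pair $(v,XV)\in f_b$. Once this pair is recorded, $X$ also belongs to the set computed from $\D$. If the ideal set has more than $m$ members, record the pairs for $m+1$ of them; both runs then find the set too large. Otherwise, record them all. Both runs then compute the same set. For $P$, this is because $\min T\subseteq T'\subseteq T$ implies $\min T'=\min T$.

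\item[(iii)] \emph{Performing a test.} A test that succeeds on $f$ succeeds on $\D$. If $\test(b,P,d)$ fails on $f$, take a pair $(z,Z)$ in exactly one of $f_b$ and $P*f_d$, with $z$ as short as possible. If it is in $f_b$, record it. Otherwise, $Z=XV$ with $X\in P$ and $(z,V)\in f_d$, and we record this member of $f_d$. In either case the test fails on $\D$.
\end{enumerate}
By induction on the steps, the two runs have the same result.

It remains to bound $S_m$. At most $m$ states $c=(u,U)$ are processed, and each has $|u|<m$. Applying Lemma \ref{greedy} along the transitions that led to the creation of $c$, we get $f_{(u,\lambda)}=Q*f_c$ for some code $Q$. So for $b=(ua,U)$, the set $f_b(v)$ is non-empty exactly when $f(uav)$ is. The least pair $(v,Y)$ of $f_b$ therefore has $|v|<s$, and \eqref{len} gives $|UY|\le t$, where $t=s(m+s)$.

Consequently, each loop over splittings has at most $t+1$ rounds, and $O(sm^2t)$ pairs are recorded in all. Every pair passed to a test has input length at most $m$ and output length at most $t$. By Lemma \ref{short}, every member of $S_m$ has input length at most $m+2N^2$, where $N=s(2t+1)+1$. Its output length is then polynomially bounded by \eqref{len}.
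\end{proof}

\subsection{Learnability of SDBLs}

\begin{Theorem}\label{main}
The learner polynomially identifies the SDBLs in the limit with translation queries. On every finite $\D\subseteq f$, it halts in time polynomial in $\|\D\|$ alone.
\end{Theorem}

\begin{proof}
The states created by $\build(\D,m)$ have distinct first components, each of which is $\lambda$ or a prefix of an input in $\D$. The sets $F$ and $P$ have at most $|\D|$ members, all of them substrings of outputs in $\D$. Thus each run takes polynomial time, and failure is impossible once $m>\|\D\|$. This proves the time bound.

Let $CS_G=S_1\cup\dots\cup S_M$. Its size is polynomial in $\|G\|$. If $CS_G\subseteq\D\subseteq f$, then by Lemma \ref{sample} the runs with $m\le M$ have the same results as the ideal runs. By Lemma \ref{ideal}, at least one of them returns a transducer, and the first to do so returns an SDT generating $f$.
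\end{proof}

\section{Related Results}

\subsection{The canonical form}

We now recover the canonical form of \cite[Section 5]{BH}.

\begin{Definition}
A non-empty bi-language $g$ is \emph{primitive} if $g=K*h$, with $K$ a code, implies $K=\{\lambda\}$. An SDT is \emph{canonical} if its states are reachable and generate distinct non-empty bi-languages, and every state reached by a non-empty input generates a primitive bi-language.
\end{Definition}

\begin{Theorem}
Every non-empty SDBL $f$ has a canonical SDT, unique up to isomorphism. This SDT emits output as early as possible: if $x\neq\lambda$ and $f_{(x,\lambda)}=Q*h\neq\emptyset$ for a code $Q$, then the product of its outputs along $x$ is $Q*K$ for some code $K$.
\end{Theorem}

\begin{proof}
By Lemmas \ref{greedy} and \ref{ideal}, $\build(f,\infty)$ returns a canonical SDT for $f$.

If $P*g=Q*h$ with $g$ primitive, then Lemma \ref{divide}(b) gives $P=Q*K$ and $h=K*g$ for some code $K$. Taking $P$ to be the product of the outputs along $x$ proves the last assertion. It also follows that a factorization $P*g$ with $g$ primitive is unique.

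Now name each state of a canonical SDT for $f$ by the bi-language it generates. The initial state is $f$. A state $g$ has \#-output $g(\lambda)$, and it has a transition with input $a$ exactly when $g_{(a,\lambda)}\ne\emptyset$. The output and end state of that transition are given by the unique factorization of $g_{(a,\lambda)}$. Since all states are reachable, $f$ determines the transducer.
\end{proof}

\begin{Example}\label{ex}
For $k\ge1$, let $f=\{a^k\}\times\{A,B\}^k$. A chain of $k$ transitions, each with output $\{A,B\}$, generates $f$. The canonical SDT lists all $2^k$ translations on its first transition, so it cannot be written down in time polynomial in the size of the chain. The ideal run with $m=k+1$ instead emits $\lfloor\log_2(k+1)\rfloor$ symbols at a time, or fewer when fewer remain, and returns an SDT of polynomial size.
\end{Example}

\subsection{Arbitrary final outputs}

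The assumption that the \#-outputs of $G$ are codes or empty was used only in Lemma \ref{ideal}, to show that the hypothesis has the same property. Theorem \ref{main} therefore holds, with the same proof, when target and hypothesis may have arbitrary finite \#-outputs. This larger class contains the $p$-subsequential bi-languages of \cite{AM}, some of which are not SDBLs \cite[Proposition 9.4]{BH}.

\section{Conclusion}

The learnability of SDTs rests on one algebraic fact, Lemma \ref{divide}. It keeps the greedy construction ahead of any transducer for the target, which bounds the number of states. It also gives short counterexamples to false equations between residuals, which bounds the sample. Translation queries enter only in testing those equations, and by \cite[Theorem 7.2]{BH} they cannot be replaced by domain knowledge.

\begin{thebibliography}{99}

\bibitem{akram}
H.~I. Akram.
\newblock {\em Learning Probabilistic Subsequential Transducers}.
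\newblock PhD thesis, Technische Universit\"at M\"unchen, 2013.

\bibitem{AM}
C.~Allauzen and M.~Mohri.
\newblock $p$-subsequentiable transducers.
\newblock In {\em CIAA 2002}, LNCS 2608, pages 24--34. Springer.

\bibitem{aristote}
Q.~Aristote.
\newblock Active learning of deterministic transducers with outputs in arbitrary monoids.
\newblock {\em Logical Methods in Computer Science}, 21(4):7:1--7:27, 2025.

\bibitem{BH}
A.~A. Beros and C.~de~la Higuera.
\newblock A canonical semi-deterministic transducer.
\newblock arXiv:1405.2476; also in {\em Fundamenta Informaticae}. Preliminary version in {\em ICGI 2014}, PMLR 34, pages 33--48. Statement numbers refer to the full version on arXiv.

\bibitem{choffrut}
C.~Choffrut.
\newblock Minimizing subsequential transducers: a survey.
\newblock {\em Theoretical Computer Science}, 292:131--143, 2003.

\bibitem{CFPR}
J.~Czyzowicz, W.~Fraczak, A.~Pelc, and W.~Rytter.
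\newblock Prime decompositions of regular prefix codes.
\newblock In {\em CIAA 2002}, LNCS 2608. Springer.

\bibitem{higuera}
C.~de~la Higuera.
\newblock Characteristic sets for polynomial grammatical inference.
\newblock {\em Machine Learning}, 27:125--138, 1997.

\bibitem{GM}
S.~Gerdjikov and S.~Mihov.
\newblock Myhill--Nerode relation for sequentiable structures.
\newblock arXiv:1706.02910, 2017.

\bibitem{teach}
S.~A. Goldman and H.~D. Mathias.
\newblock Teaching a smart learner.
\newblock In {\em COLT 1993}, pages 67--76.

\bibitem{KRJ}
J.~Karhum\"aki, W.~Rytter, and S.~Jarominek.
\newblock Efficient constructions of test sets for regular and context-free languages.
\newblock In {\em MFCS 1991}, LNCS 520. Springer.

\bibitem{ostia}
J.~Oncina, P.~Garc\'{\i}a, and E.~Vidal.
\newblock Learning subsequential transducers for pattern recognition interpretation tasks.
\newblock {\em IEEE Transactions on Pattern Analysis and Machine Intelligence}, 15(5):448--458, 1993.

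\bibitem{perrin}
D.~Perrin.
\newblock Codes conjugu\'es.
\newblock {\em Information and Control}, 20:222--231, 1972.

\bibitem{vilar}
J.~M. Vilar.
\newblock Query learning of subsequential transducers.
\newblock In {\em ICGI 1996}, LNAI 1147, pages 72--83. Springer.

\end{thebibliography}
\end{document}
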